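\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\dx}{x^{\mathrm D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eproof}{\hfill\rule{1.5ex}{1.5ex}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\begin{document}

\begin{center}
{\Large\bf A square-root speed law for non-stop approximate\\[1mm]
tracking by a truck with many trailers.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}
The paper studies how fast a truck with trailers has to move in order to
keep its last axle within distance $\eps$ of a given plane trajectory of
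speed at most one. The standard kinematic model with on-axle hitches is
used, and collisions are ignored. Let $L^2$ be the sum of the squared
distances between neighboring axles. For motions in which the last axle
never stops, the least worst-case speed of the truck is shown to lie
between $\max(1,L/\eps)$ and $C\max(1,L/\eps)$, where $C$ is an absolute
constant. For $n$ equal trailers the speed thus grows like $\sqrt n$. The
upper bound comes from an example. Near any desired trajectory that is
known in advance there is one looping trajectory that can be traced at
this speed with any number of trailers, with a steering rate bounded
independently of that number. Stops, reversals and right angles between
axles are then admitted, for a fixed vehicle with steering rate
$O(1/\eps)$ as $\eps\to0$. In this setting the least worst-case speed is
asymptotic to $L/\eps$ if the future of the trajectory is unknown, and
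knowledge of the future saves at most a factor of four.

\section{Introduction.}

Tracking problems for a truck with trailers fall into two groups,
according to whether the desired trajectory is to be reproduced exactly or
up to a tolerance.

Exact tracking rests on the fact that the path of the last axle, the
\emph{tail}, determines the motion of the whole vehicle \cite{RFLM}. Gusev
and Makarov \cite{GM} showed that every non-stop trajectory of the tail
with sufficiently many bounded derivatives can be stabilized almost
globally with bounded inputs, forward or backward, for any number of
trailers. They do not estimate the speed of the truck, and each added
trailer differentiates the path once more. The resulting large variations
of speed are noted in recent computations with many trailers \cite{GLM}.
The same effect is studied in the geometry of bicycle tracks. If a rear
track leaves a straight line and returns to it, its iterated front tracks
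grow longer and oscillate more \cite{LT}, and in the setting of \cite{Mol}
their lengths grow at least linearly.

Approximate tracking allows arbitrary desired trajectories. It can be
achieved by highly oscillatory inputs \cite{Liu} or by the transverse
function method \cite{MS}, which has been applied to trailers \cite{PKW}.
Jean \cite{Jean} estimated how the cost of following a path in the
configuration manifold grows as the tolerance tends to zero. These results
concern a fixed vehicle. We know of no earlier estimate of the cost of
approximate tracking that is uniform in the number of trailers.

The purpose of this paper is to find how far the result of \cite{GM} can
be made uniform in the number of trailers once a tolerance $\eps$ is
granted to the tail. Let $L^2$ be the sum of the squared lengths of the
links, and let the desired trajectories have speed at most one. We first
consider non-stop motions, the class that the controllers of \cite{GM}
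produce. The truck then needs speed at least $\max(1,L/\eps)$ in the worst
case (Theorem~\ref{lower}). Our main result is that this bound is attained
up to an absolute constant, for all numbers and lengths of trailers and
all $\eps>0$ (Theorems~\ref{example} and~\ref{main}). The desired
trajectory may have corners and stops, but it must be known in advance.

The lower bound is elementary. For a single link it is close to the
estimate of the length of a front track by the rotation number of the rear
track \cite[Proposition~6.2]{BHT}. For the upper bound we let the train
whirl around the desired point. Approximation by small loops is a familiar
device, see for instance \cite{HMW}, and the difficulty is to keep the
loops from being amplified along the train. Near a circular motion, a link
with articulation angle $\alpha$ multiplies a harmonic of frequency $m$ by
a factor of modulus $(1+(m^2-1)\sin^2\alpha)^{1/2}$. A slow drift of the
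center has frequencies close to $m=\pm1$, where this factor is one. We
keep only such frequencies, add a second-order correction, and pass to an
exact motion by a comparison argument. The scheme is modeled on
constructions of ancient solutions of curvature flows from unstable modes
\cite{CS} and as limits of older and older solutions \cite{AY}. The number
of the axle plays the part of reversed time.

Finally, we admit stops, reversals and right angles between axles. For a
fixed vehicle with steering rate $O(1/\eps)$, the least worst-case speed
without knowledge of the future is $(1+o(1))L/\eps$ as $\eps\to0$. With
such knowledge it is at least $(1/4-o(1))L/\eps$ (Theorem~\ref{reverse}).
We do not know whether reversals can lower the order of growth in the
number of trailers when $\eps$ is fixed.

\section{Mathematical model of the road train.}

We use the model of \cite[Section~6]{GM} and identify the plane with
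$\mathbb C$. There are $n\ge2$ axles, numbered from the tail, and the
$n$th is the front axle of the truck. The $k$th axle has midpoint $\chi_k$
and heading $\psi_k\in\mathbb R$. It is joined to the next axle by a link
of length $l_k>0$. A \emph{motion} is a collection of $C^1$ functions on
$[0,\infty)$ such that
\begin{equation}\label{model}
\chi_{k+1}=\chi_k+l_ke^{i\psi_k}\quad(k<n),\qquad
\dot\chi_k=v_ke^{i\psi_k},\ \ v_k\in\mathbb R\quad(k\le n).
\end{equation}
Parts of the vehicle are allowed to overlap. Put $x=\chi_1$, $y_1=\psi_1$
and $y_k=\psi_k-\psi_{k-1}$ for $k\ge2$. The inputs are the velocity of
the tail $u_1=v_1$ and the steering rate $u_2=\dot y_n$. The speed of the
truck is $|v_n|$. Denote
\[
L_k=(l_1^2+\dots+l_{k-1}^2)^{1/2},\qquad L_1=0,\qquad L=L_n .
\]
Differentiation of the first equation in \eqref{model} gives
\begin{equation}\label{kin}
v_k=v_{k+1}\cos y_{k+1},\qquad l_k\dot\psi_k=v_{k+1}\sin y_{k+1},
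\end{equation}
and therefore
\begin{equation}\label{pyth}
v_n^2=v_1^2+\sum_{k<n}l_k^2\dot\psi_k^2 .
\end{equation}

A motion is called \emph{non-stop} if $v_1$ never vanishes. By \eqref{kin}
it then lies in the open dense set $\cK$ of configurations with
$\cos y_k\ne0$ for $k=2,\dots,n$, and the signs $\sigma_k=\sign v_k$ are
constant. The sign $\sigma_1$ gives the direction of travel, and the
products $\sigma_k\sigma_{k+1}$ specify the component of $\cK$.

\section{Formulation of the approximate tracking problem.}

\begin{definition}
A desired trajectory is a map $\dx:[0,\infty)\to\mathbb C$ with Lipschitz
constant at most one. A motion tracks it with accuracy $\eps>0$ if
$\limsup_{t\to\infty}|x(t)-\dx(t)|\le\eps$. The cost of the motion is
$\limsup_{t\to\infty}|v_n(t)|$.
\end{definition}

We put $\dx(t)=\dx(0)$ for $t<0$. The initial configuration is free.

\begin{definition}
The required speed $V(\eps)$ is the supremum, over desired trajectories
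$\dx$, of the infimum of the costs of non-stop motions that track $\dx$
with accuracy $\eps$.
\end{definition}

A lower bound for $V$ applies to every controller that produces non-stop
motions, whatever information it uses.

\section{Lower bound for the speed of the truck.}

\begin{theorem}\label{lower}
Let $b>\eps$, and let a non-stop motion track the circle
$\dx(t)=be^{it/b}$ with accuracy $\eps$. Then
\[
\liminf_{T\to\infty}\frac1T\int_0^T|v_n|\,dt\ge\frac Lb .
\]
Moreover, $V(\eps)\ge\max(1,L/\eps)$.
\end{theorem}

{\bf Proof.} For large $t$ we have $|x-\dx|<b$. Hence for every $\beta$
the function $\im(e^{-i\beta}x)$ eventually takes alternating signs at
times spaced $\pi b$ apart. By Rolle's theorem its derivative
$v_1\sin(\psi_1-\beta)$ has at least $T/(\pi b)-O(1)$ zeros in $[0,T]$,
uniformly in $\beta$. Since $v_1\ne0$, the Banach indicatrix formula gives
\[
\int_0^T|\dot\psi_1|\,dt
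=\int_0^\pi\#\{t\le T:\sin(\psi_1(t)-\beta)=0\}\,d\beta\ge T/b-O(1).
\]
Let $\bar y\in(-\pi/2,\pi/2)$ be congruent to $y_{k+1}$ modulo $\pi$. By
\eqref{kin}, $l_k\dot\psi_k=v_k\tan\bar y$. So almost everywhere
\[
|\dot\psi_{k+1}|\ge\sigma_k(\sign\bar y)(\dot\psi_k+\dot{\bar y})
=|\dot\psi_k|+\sigma_k\frac{d|\bar y|}{dt}.
\]
The integral of the last term is at least $-\pi/2$. By induction,
$\int_0^T|\dot\psi_k|\,dt\ge T/b-O(1)$ for every $k$. From \eqref{pyth}
and the Cauchy--Schwarz inequality we have
$L|v_n|\ge\sum_{k<n}l_k^2|\dot\psi_k|$, and the first statement follows.
Letting $b$ decrease to $\eps$ gives $V\ge L/\eps$. A straight line
traversed at unit speed gives $V\ge1$, because $|v_n|\ge|v_1|$.
\eproof

\section{A motion for trains of all lengths.}\label{constr}

Fix infinite sequences $l_k>0$ and $\sigma_k=\pm1$, and a desired
trajectory. Rescaling length and time by the same factor, we assume that
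$\eps=2$. In this section and in Appendix~A the letter $C$ and the
constants in $O(\cdot)$ are absolute. The norm $\|\cdot\|$ is the supremum
norm on $\mathbb R$, and a prime denotes $d/d\theta$.

Put $\lambda_k=\sigma_kl_k$ and $r_k=(1+L_k^2)^{1/2}$. These $r_k$ are the
radii of the circles that the axles describe when the tail goes round the
unit circle. Define $\alpha_k\in(-\pi/2,\pi/2)$, $c_k$, $s_k$ and $\tau_k$
by
\[
r_k+i\lambda_k=r_{k+1}e^{i\alpha_k},\qquad
c_k=\cos\alpha_k,\qquad s_k=\sin\alpha_k,\qquad
\tau_k=\sum_{j<k}s_j^2 .
\]
Since $r_k/r_{k+1}=c_k\le e^{-s_k^2/2}$, we have $r_k\ge e^{\tau_k/2}$.
Since $s_j^2\le1$, comparison with integrals shows that for $0<\gamma\le1$
\begin{equation}\label{sums}
\sum_{j\ge k}s_j^2e^{-\gamma\tau_j}\le\frac3\gamma e^{-\gamma\tau_k},
\qquad
\sum_{j<k}s_j^2e^{\gamma\tau_j}\le\frac1\gamma e^{\gamma\tau_k}.
\end{equation}

\medskip\noindent
{\bf 5.1.~Equation of one link.}
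We parametrize a path $\Gamma$ by the angle of its tangent, so that
$\Gamma'(\theta)=\rho(\theta)e^{i\theta}$ for $\theta\in\mathbb R$. The
support function $h=-\im(\Gamma e^{-i\theta})$ satisfies
\begin{equation}\label{support}
\Gamma=(h'-ih)e^{i\theta},\qquad \rho=Hh,\qquad\text{where } Hh=h+h''.
\end{equation}
Conversely, every smooth real $h$ defines such a path by \eqref{support}.
For functions $\rho>0$ and $\rho^+$ put $\varphi=\arctan(\lambda_k/\rho)$
and
\[
\cR_k(\rho,\rho^+)(\theta)
=\rho^+(\theta+\varphi(\theta))\,(1+\varphi'(\theta))
-\sqrt{\rho(\theta)^2+\lambda_k^2}.
\]
If $\Gamma$ and $\Gamma^+$ correspond to $\rho$ and $\rho^+$, then
\begin{equation}\label{linkder}
\frac d{d\theta}\Bigl(\Gamma^+(\theta+\varphi)-\Gamma(\theta)
-\lambda_ke^{i\theta}\Bigr)=\cR_k(\rho,\rho^+)\,e^{i(\theta+\varphi)}.
\end{equation}
Thus the paths of neighboring axles are related by the equation $\cR_k=0$.

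To expand this equation near the circular solution $(r_k,r_{k+1})$, define
\[
(S_kf)(\theta)=f(\theta-\alpha_k),\qquad
B_kf=S_k(c_kf+s_kf'),\qquad
Q_k(f)=\frac{s_k^2}{2r_{k+1}}S_k(f^2).
\]
The \emph{spectrum} of a bounded function is the support of its Fourier
transform. We use Bernstein's inequality \cite[Chapter~11]{Boas}: if the
spectrum of a bounded function $f$ lies in $[m-\eta,m+\eta]$, then
$\|f'-imf\|\le\eta\|f\|$.

\begin{proposition}\label{expand}
Let $w$ and $a$ be real functions with spectra in $[-3,3]$, and let
$\|w\|,\|a\|\le M\le r_k/2$. Then
\[
r_{k+1}\bigl\|\cR_k\bigl(r_k+w,\ r_{k+1}+B_kw+HQ_k(a)\bigr)\bigr\|
\le Cs_k^2\Bigl(\frac{M^3}{r_{k+1}}+M\|w-a\|\Bigr).
\]
For $\rho=r_k+w$ we also have $\|\varphi'\|\le CM/r_{k+1}$.
\end{proposition}

Appendix~A contains the proof. The factor $s_k^2$ will let us sum the
errors over the whole train by means of \eqref{sums}.

\begin{proposition}\label{barrier}
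Let $\underline\rho<\overline\rho$ and
$\underline\rho^+\le\rho^+\le\overline\rho^+$ be smooth functions on
$\mathbb R$, each lying between two positive constants. Suppose that
\[
\cR_k(\overline\rho,\overline\rho^+)<0<
\cR_k(\underline\rho,\underline\rho^+).
\]
Then $\cR_k(\rho,\rho^+)=0$ for some smooth $\rho$ with
$\underline\rho\le\rho\le\overline\rho$.
\end{proposition}

{\bf Proof.} Since $\varphi'=-\lambda_k\rho'/(\rho^2+\lambda_k^2)$, the
equation reads
\begin{equation}\label{ode}
\lambda_k\rho'=F(\theta,\rho):=(\rho^2+\lambda_k^2)
\left(1-\frac{\sqrt{\rho^2+\lambda_k^2}}
{\rho^+(\theta+\arctan(\lambda_k/\rho))}\right).
\end{equation}
The right-hand side increases with $\rho^+$. The assumptions therefore
give $\lambda_k\overline\rho'>F(\theta,\overline\rho)$ and
$\lambda_k\underline\rho'<F(\theta,\underline\rho)$. A solution cannot
leave the strip $\underline\rho\le\rho\le\overline\rho$ as
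$\sigma_k\theta$ increases. Take solutions that start in the strip at
$\theta=-\sigma_kj$, $j=1,2,\dots$. They are uniformly bounded and
uniformly Lipschitz, so a subsequence converges to a solution on
$\mathbb R$.
\eproof

\noindent
{\bf 5.2.~Approximate solution.}
For $m=0,\pm1,\pm2$ and $0<\eta\le1/2$ let $\cB_m$ be the Banach space of
bounded functions with spectrum in $[m-\eta,m+\eta]$. On this space
$B_k=\beta_k(d/d\theta)$, where
$\beta_k(\zeta)=e^{-\alpha_k\zeta}(c_k+s_k\zeta)$. For complex
$|\zeta|\le3$,
\[
d\beta_k/d\zeta=e^{-\alpha_k\zeta}(s_k-\alpha_kc_k-\alpha_ks_k\zeta)
=O(s_k^2).
\]
By Cauchy's estimates, all Taylor coefficients of $\beta_k$ at $im$ except
the constant one are $O(s_k^2)$. Bernstein's inequality now shows that the
operator $B_k-\beta_k(im)$ has norm at most $C\eta s_k^2$ on $\cB_m$. Also
$|\beta_k(im)|^2=1+(m^2-1)s_k^2$. We can thus fix an absolute $\eta$ such
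that
\begin{equation}\label{norms}
\|B_k\|_{\cB_{\pm1}}\le e^{s_k^2/20},\qquad
\|B_k\|_{\cB_0}\le e^{-9s_k^2/20},\qquad
\|B_k^{-1}\|_{\cB_{\pm2}}\le1 .
\end{equation}

Let $\delta>0$ be a small absolute constant. It will be subject to
finitely many upper bounds, and the constants $C$ and $O(\cdot)$ in the
construction do not depend on it. Put $z_0(\theta)=\dx(\delta\theta)$. Let
$z$ be the convolution of $z_0$ with a fixed Schwartz function of integral
one and with spectrum in $[-\eta/2,\eta/2]$. Then
\begin{equation}\label{z}
\|z-z_0\|+\|z'\|+\|z''\|=O(\delta),
\end{equation}
and $z'$ has spectrum in $[-\eta/2,\eta/2]$. Define
\[
A_1=-\im(ze^{-i\theta}),\qquad A_{k+1}=B_kA_k,\qquad a_k=HA_k .
\]
The functions $A_k$ may be unbounded. However,
$a_1=-\im((z''-2iz')e^{-i\theta})$ and $a_{k+1}=B_ka_k$. By \eqref{norms},
$a_k$ is the sum of two conjugate functions of norm
$O(\delta e^{\tau_k/20})$, with spectra within $\eta/2$ of $1$ and of
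$-1$. Using $r_{k+1}\ge e^{\tau_k/2}$, we obtain
\[
Q_k(a_k)=q_{k,-2}+q_{k,0}+q_{k,2},\qquad q_{k,m}\in\cB_m,\qquad
\|q_{k,m}\|\le C\delta^2s_k^2e^{-2\tau_k/5}.
\]
We solve the recursion $G_{k+1}=B_kG_k+Q_k(a_k)$ from the tail for the low
frequencies and from infinity for the high ones:
\[
G_k=\sum_{j<k}B_{k-1}\cdots B_{j+1}\,q_{j,0}
-\sum_{m=\pm2}\ \sum_{j\ge k}B_k^{-1}\cdots B_j^{-1}\,q_{j,m}.
\]
The functions $G_k$ are real and have spectra in $[-3,3]$. By \eqref{sums}
and \eqref{norms},
\begin{equation}\label{aG}
\|a_k\|\le C\delta e^{\tau_k/20},\qquad
\|G_k\|+\|G_k'\|+\|HG_k\|\le C\delta^2e^{-2\tau_k/5}.
\end{equation}
Our approximate solution is
\[
\tilde h_k=r_k+A_k+G_k,\qquad
\tilde\rho_k=H\tilde h_k=r_k+a_k+HG_k .
\]
Since $c_kr_k+s_k\lambda_k=r_{k+1}$, it satisfies
\begin{equation}\label{htilde}
\tilde h_{k+1}=B_k\tilde h_k+s_k\lambda_k+Q_k(a_k).
\end{equation}

\medskip\noindent
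{\bf 5.3.~Exact solution.}
Consider the constants $e_k=\delta^2e^{-\tau_k/4}/r_k$. We check that
$\tilde\rho_k\pm e_k$ and $\tilde\rho_{k+1}\pm e_{k+1}$ can serve as the
bounds in Proposition~\ref{barrier}. Put $w=a_k+HG_k\pm e_k$. Then
\[
\tilde\rho_{k+1}\pm e_{k+1}
=r_{k+1}+B_kw+HQ_k(a_k)\mp(c_ke_k-e_{k+1}),
\]
\[
r_{k+1}(c_ke_k-e_{k+1})
=\delta^2\bigl(e^{-\tau_k/4}-e^{-\tau_{k+1}/4}\bigr)
\ge\tfrac15\delta^2s_k^2e^{-\tau_k/4}.
\]
By \eqref{aG}, for small $\delta$ Proposition~\ref{expand} applies with
$a=a_k$ and $M=M_k:=C\delta e^{\tau_k/20}$. We have
$\|w-a_k\|\le C\delta^2e^{-2\tau_k/5}$, so that
\begin{equation}\label{cubic}
M_k^3/r_{k+1}+M_k\|w-a_k\|\le C\delta^3e^{-7\tau_k/20},
\end{equation}
and $\varphi'=O(\delta)$. Consequently
\begin{multline*}
r_{k+1}\cR_k(\tilde\rho_k\pm e_k,\ \tilde\rho_{k+1}\pm e_{k+1})\\
=\mp r_{k+1}(c_ke_k-e_{k+1})(1+O(\delta))
+O(\delta^3s_k^2e^{-7\tau_k/20}).
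\end{multline*}
Since $7/20>1/4$, the first term determines the sign for all $k$ once
$\delta$ is small.

Now fix $n$. Let $\Gamma_n$ be the path with support function
$\tilde h_n$, and put $\rho_n=\tilde\rho_n$. Applying
Proposition~\ref{barrier} for $k=n-1,\dots,1$, we find functions $\rho_k$
with
\begin{equation}\label{exact}
\cR_k(\rho_k,\rho_{k+1})=0,\qquad \|\rho_k-\tilde\rho_k\|\le e_k .
\end{equation}
Put $\varphi_k=\arctan(\lambda_k/\rho_k)$ and define
$\Gamma_{n-1},\dots,\Gamma_1$ by
\begin{equation}\label{link}
\Gamma_{k+1}(\theta+\varphi_k(\theta))
=\Gamma_k(\theta)+\lambda_ke^{i\theta}.
\end{equation}
By \eqref{linkder}, $\Gamma_k'=\rho_ke^{i\theta}$.

\medskip\noindent
{\bf 5.4.~Position of the tail.}
The estimate \eqref{exact} controls only the derivative of $\Gamma_1$. We
must show that the error of position does not accumulate. Let $h_k$ be the
support function of $\Gamma_k$, and put $d=\varphi_k-\alpha_k$. Multiply
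\eqref{link} by $e^{-i(\theta+\alpha_k)}$ and take imaginary parts. This
gives
\begin{equation}\label{hexact}
h_{k+1}(\theta+\alpha_k)=c_kh_k+s_k(h_k'+\lambda_k)+J_k,\qquad
J_k=\int_0^{d}\rho_{k+1}(\theta+\alpha_k+\xi)\sin\xi\,d\xi .
\end{equation}
Let now $w=\rho_k-r_k$. By \eqref{exact}, the bounds $\|w\|\le M_k$ and
\eqref{cubic} hold for this $w$ too. We have
$\rho_{k+1}=r_{k+1}+O(M_k)$ and
\[
d=-\arctan\frac{s_kw}{r_{k+1}+c_kw}
=-\frac{s_kw}{r_{k+1}}+O\Bigl(\frac{|s_k|M_k^2}{r_{k+1}^2}\Bigr).
\]
Hence
\[
r_{k+1}J_k=\tfrac12s_k^2w^2+O(s_k^2M_k^3/r_{k+1})
=\tfrac12s_k^2a_k^2+O(\delta^3s_k^2e^{-7\tau_k/20}).
\]
Put $\Delta_k=h_k-\tilde h_k$. Comparing \eqref{hexact} with
\eqref{htilde}, we get
\[
r_{k+1}\|c_k\Delta_k+s_k\Delta_k'\|
\le r_{k+1}\|\Delta_{k+1}\|+C\delta^3s_k^2e^{-7\tau_k/20}.
\]
The function $\Delta_k$ grows at most linearly, because $H\Delta_k$ is
bounded. For bounded $f$, the only solution of $c_k\Delta+s_k\Delta'=f$
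with such growth is the convolution of $f$ with a one-sided exponential of
integral $1/c_k$. Therefore
\[
r_k\|\Delta_k\|\le r_{k+1}\|\Delta_{k+1}\|
+C\delta^3s_k^2e^{-7\tau_k/20}.
\]
Since $\Delta_n=0$, \eqref{sums} gives $\|\Delta_1\|=O(\delta^3)$.
Together with $\|H\Delta_1\|\le\delta^2$ and the inequality
$\|f'\|\le2\|f\|+\|f''\|$, this yields $\|\Delta_1'\|=O(\delta^2)$.
Finally,
\begin{equation}\label{center}
(A_1'-iA_1)e^{i\theta}=z-\im(z'e^{-i\theta})\,e^{i\theta}.
\end{equation}
From \eqref{support}, \eqref{z} and \eqref{aG} we conclude that
$\Gamma_1=z_0-ie^{i\theta}+O(\delta)$. For small $\delta$,
\begin{equation}\label{close}
\|\Gamma_1-z_0\|\le2 .
\end{equation}

None of these estimates depends on $n$. For fixed $k$, the functions
$\rho_k$ and $\Gamma_k$ are locally bounded and Lipschitz uniformly in
$n>k$, by \eqref{ode}, \eqref{exact}, \eqref{link} and \eqref{close}. A
diagonal subsequence as $n\to\infty$ gives infinite sequences $\rho_k$ and
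$\Gamma_k$, with $\Gamma_k'=\rho_ke^{i\theta}$, that satisfy
\eqref{exact}, \eqref{link} and \eqref{close}. Induction on the order of
the derivative in \eqref{ode} shows that every $\rho_k$ is smooth and that
each of its derivatives is bounded.

\medskip\noindent
{\bf 5.5.~Main result.}
We return to an arbitrary tolerance.

\begin{theorem}\label{example}
There is an absolute constant $C_0$ with the following property. Let a
desired trajectory $\dx$, a number $\eps>0$, and infinite sequences
$l_k>0$ and $\sigma_k=\pm1$ be given. Put $\omega=C_0/\eps$ and
$r_k=(\eps^2/4+L_k^2)^{1/2}$. Then there are smooth functions
$\chi_k,\psi_k$, $k\ge1$, that satisfy \eqref{model} for every $n$, such
that for all $t\ge0$ and $k\ge1$
\begin{gather*}
|x(t)-\dx(t)|\le\eps,\qquad
\tfrac12\omega r_k\le\sigma_kv_k(t)\le2\omega r_k,\\
|\tan y_{k+1}(t)|\le2l_k/r_k,\qquad |\dot y_{k+1}(t)|\le\omega .
\end{gather*}
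Each derivative of $x$ of positive order is bounded.
\end{theorem}

\begin{remark}\rm
Smoothness of the path of the tail gives no such bounds by itself. By
\cite[Appendix~C]{GM}, the angles $y_2,\dots,y_n\in(-\pi/2,\pi/2)$
correspond bijectively to the curvature of this path and its first $n-2$
arclength derivatives, through triangular formulae that do not depend on
$n$. By Borel's theorem, all the $y_k(0)$ can be prescribed on one
unit-speed path with smooth compactly supported curvature. Then
$v_n(0)=\prod_{k=2}^n\sec y_k(0)$ can grow with $n$ as fast as we like.
\end{remark}

\begin{remark}\rm
Let all links have length $l$, and require $|y_k|\le\gamma$ for $k\ge2$,
where $0<\gamma<\pi/2$. Theorem~\ref{example} with equal signs shows that
accuracy $4l\cot\gamma$ is attainable with any number of trailers.
Accuracy $\eps<\frac12l\cot\gamma$ is not attainable by non-stop motions
even for a single car. Indeed, take a circle about the origin of radius
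slightly larger than $\eps$. A tracking motion has
$\limsup|x|<l\cot\gamma$ and $|\dot\psi_1|\le|v_1|l^{-1}\tan\gamma$. The
bounded function $\re(xe^{-i\psi_1})$ has derivative
$v_1+\dot\psi_1\im(xe^{-i\psi_1})$. So $v_1$ is integrable and $x$
converges, which is incompatible with tracking.
\end{remark}

{\bf Proof.} Let $\eps=2$, $C_0=2/\delta$ and $\omega=1/\delta$. Define
\[
\theta_1=\omega t,\qquad\theta_{k+1}=\theta_k+\varphi_k(\theta_k),\qquad
\chi_k=\Gamma_k(\theta_k),\qquad\psi_k=\theta_k+(1-\sigma_k)\pi/2 .
\]
By \eqref{link} these functions satisfy \eqref{model}, with
$\sigma_kv_k=\rho_k(\theta_k)\dot\theta_k$ and
$\tan y_{k+1}=\lambda_k/\rho_k(\theta_k)$. The bound on $x-\dx$ is
\eqref{close}. By \eqref{aG} and \eqref{exact},
$\rho_k/r_k=1+O(\delta e^{-9\tau_k/20})$. The equation $\cR_k=0$ gives
\[
\frac{\sigma_{k+1}v_{k+1}/r_{k+1}}{\sigma_kv_k/r_k}
=\sqrt{c_k^2+s_k^2r_k^2/\rho_k^2}
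=1+O(\delta s_k^2e^{-9\tau_k/20}).
\]
Multiplying these relations and using \eqref{sums}, we obtain
$\sigma_kv_k=\omega r_k(1+O(\delta))$, and hence
$\dot\psi_k=\omega(1+O(\delta))$. For small $\delta$ all the stated
inequalities follow. The derivatives of $x$ are bounded because $\rho_1$
and its derivatives are.
\eproof

To close the loop we use the following result of Gusev and Makarov
\cite[Theorem~3, Remark~2, Proposition~4]{GM}. Let $(x^*,y^*)$ be a
non-stop motion with input $u^*$. Suppose that $x^*\in C^{n+1}$, that
$\inf|\dot x^*|>0$, and that the derivatives of $x^*$ of orders
$1,\dots,n+1$ are bounded. Then there is a continuous time-dependent
feedback on the component of $\cK$ containing this motion, under which
every solution exists for all $t\ge0$, is non-stop with the same direction
of travel, and satisfies $x-x^*\to0$, $y-y^*\to0$ and $u-u^*\to0$.

\begin{theorem}\label{main}
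For all $n\ge2$, all lengths $l_1,\dots,l_{n-1}$ and all $\eps>0$,
\[
\max(1,L/\eps)\le V(\eps)\le3C_0\max(1,L/\eps).
\]
For every desired trajectory and either direction of travel there is a
continuous time-dependent feedback on $\cK$ under which every solution
tracks the trajectory with accuracy $\eps$, has cost at most
$3C_0\max(1,L/\eps)$, and satisfies $\limsup|u_2|\le C_0/\eps$.
\end{theorem}

{\bf Proof.} The inequalities follow from Theorems~\ref{lower}
and~\ref{example}. On each component of $\cK$ choose the signs $\sigma_k$
that correspond to it and to the direction of travel, and stabilize the
motion given by Theorem~\ref{example}. Along that motion the numbers
$|\cos y_k|$, $2\le k\le n$, are bounded away from zero. Therefore the
difference between $v_n=u_1\prod_{k=2}^n\sec y_k$ and its nominal value
tends to zero.
\eproof

\section{Motions with stops and reversals.}

In this section the vehicle and a number $K>0$ are fixed, and constants
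may depend on them. We admit every motion with $|u_2|\le K/\eps$, including
those that stop, reverse or leave $\cK$.

\begin{definition}
A strategy assigns to each desired trajectory such a motion that tracks it
with accuracy $\eps$. The strategy is causal if, for every $t$, the motion
on $[0,t]$ depends only on the restriction of $\dx$ to $[0,t]$. The cost of
a strategy is the supremum of the costs of its motions. The infimum of the
costs of all strategies is denoted $W(\eps)$, and that of causal
strategies $W_c(\eps)$.
\end{definition}

\begin{proposition}\label{limit}
Let $\Omega>0$ and $\eps_j\to0$. For each $j$ let a motion with
$|u_2|\le K/\eps_j$ and cost less than $\Omega L/\eps_j$ track a desired
trajectory $\dx_j$ with accuracy $\eps_j$. Then there are times $t_j$ such
that, along a subsequence, the functions
\[
Z_j(\xi)=\frac{\dx_j(t_j+\eps_j\xi)-\dx_j(t_j)}{\eps_j},\qquad
\theta_j(\xi)=\psi_1(t_j+\eps_j\xi)\pmod{2\pi}
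\]
converge locally uniformly on $[0,\infty)$ to Lipschitz functions $Z$ and
$\theta$. There is a Lipschitz function $E$ such that almost everywhere
\begin{equation}\label{limsys}
|E|\le1,\qquad|\theta'|\le\Omega,\qquad
|E'-\im(Z'e^{-i\theta})|\le\Omega ,
\end{equation}
where the prime denotes $d/d\xi$.
\end{proposition}

Appendix~B contains the proof. The function $E$ is the limit of the scaled
lateral error of the tail.

\begin{theorem}\label{reverse}
For every fixed vehicle and every $K>0$,
\[
\lim_{\eps\to0}\eps W_c(\eps)=L,\qquad
\liminf_{\eps\to0}\eps W(\eps)\ge L/4 .
\]
\end{theorem}

{\bf Proof.} We begin with the upper bound. Fix $0<\delta<1$, and put
$\omega=1/((1-\delta)\eps)$ and $\theta=\omega t$. Let $z$ be the
convolution of $\dx$ with a fixed smooth probability density, rescaled to
be supported in $[0,\delta\eps]$. Then $|z-\dx|\le\delta\eps$. Regarded as
a function of $\theta$, $z$ satisfies $|z'|\le(1-\delta)\eps$, and each of
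its higher derivatives is $O_\delta(\eps)$. Let $\chi_1$ be the right-hand
side of \eqref{center}, and let $\psi_1=\theta$. Then
$|\chi_1-\dx|\le\eps$ and $\chi_1'=\rho e^{i\theta}$, where
$\rho=-\im((z''-2iz')e^{-i\theta})$ and each of its derivatives are
$O_\delta(\eps)$. Define recursively
\[
\chi_{k+1}=\chi_k+l_ke^{i\psi_k},\qquad\psi_{k+1}=\arg\chi_{k+1}'.
\]
We have $e^{-i\theta}\chi_2'=il_1+\rho$ and
$\chi_{k+1}'=(|\chi_k'|+il_k\psi_k')e^{i\psi_k}$ for $k\ge2$. By
induction, $e^{-i\theta}\chi_k'$ differs from a constant of modulus $L_k$
by $O_\delta(\eps)$ in each $C^m$ norm. So for small $\eps$ the motion is
defined, $v_n=\omega(L+O_\delta(\eps))$ and $u_2=O_\delta(1)$. The strategy
is causal. Letting $\delta\to0$ gives $\limsup\eps W_c(\eps)\le L$.

Next suppose that $\liminf\eps W_c(\eps)<\Omega L$, and take causal
strategies of cost less than $\Omega L/\eps_j$ with $\eps_j\to0$. Causality
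lets us define a desired trajectory step by step:
\[
\dx_j(0)=0,\qquad
\frac{d\dx_j}{dt}=ie^{i\psi_1(m\eps_j^2)}\quad\text{for }
m\eps_j^2<t<(m+1)\eps_j^2,\quad m=0,1,\dots
\]
In Proposition~\ref{limit} we then have $Z'=ie^{i\theta}$, and
\eqref{limsys} gives $E'\ge1-\Omega$. Since $E$ is bounded, $\Omega\ge1$.

Finally, suppose that $\liminf\eps W(\eps)<L/4$. Apply
Proposition~\ref{limit} with $\Omega=1/4$ to circles of radius $3\eps_j$
traversed counterclockwise at unit speed. Then
$Z'e^{-i\theta}=e^{i\Phi}$ with $1/12\le\Phi'\le7/12$, and
$E'\ge\sin\Phi-1/4$. While $\Phi$ passes from $\pi/6$ to $5\pi/6$ modulo
$2\pi$, the function $E$ increases by at least
$\frac{12}7(\sqrt3-\pi/6)>2$. This contradicts $|E|\le1$.
\eproof

\section*{Appendix A. Proof of Proposition~\ref{expand}.}

We drop the index $k$ and put $R=r_{k+1}$ and $f=w/R$, so that
$\|f\|\le1/2$. Since $r+w+i\lambda=Re^{i\alpha}(1+fe^{-i\alpha})$, we have
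$\varphi=\alpha+d$ with $d=\arg(1+fe^{-i\alpha})$. By Bernstein's
inequality, $d$ and $d'=\varphi'$ are $O(M/R)$. Put $g=cf+sf'$. Then
\[
N:=\frac{\cR(r+w,R+Bw)}R=(1+g(\theta+d))(1+d')-|1+fe^{-i\alpha}| .
\]
First expand in $\alpha$ with $f$ fixed. Up to $O(\alpha^2)$,
\[
d=-\frac{\alpha f}{1+f},\quad d'=-\frac{\alpha f'}{(1+f)^2},\quad
g(\theta+d)=f+\frac{\alpha f'}{1+f},\quad |1+fe^{-i\alpha}|=1+f .
\]
Hence $N$ and $\partial N/\partial\alpha$ vanish at $\alpha=0$.

Next expand in $f$ with $\alpha$ fixed. Up to cubic terms,
\[
d=-sf+scf^2,\qquad|1+fe^{-i\alpha}|=1+cf+\tfrac12s^2f^2 .
\]
The linear part of $N$ is $g-sf'-cf=0$. The quadratic part is
\[
-s(gf)'+2scff'-\tfrac12s^2f^2=-\tfrac12s^2H(f^2).
\]
To estimate the remainder, write $f=\xi f_0$ with $\|f_0\|=1$, and fix
$\theta$. By Bernstein's inequality, the partial derivatives of $N$ of
order at most five with respect to
$(\alpha,\xi)\in[-\pi/2,\pi/2]\times[0,1/2]$ are bounded by an absolute
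constant. The first expansion then gives
$\partial^3N/\partial\xi^3=O(\alpha^2)=O(s^2)$. Thus
\[
RN=-\frac{s^2}{2R}H(w^2)+O(s^2M^3/R^2).
\]
The term $HQ(a)$ adds $p(\theta+d)(1+d')$ to $\cR$, where
$p=s^2H(a^2)/(2R)$. Since $p$ and $p'$ are $O(s^2M^2/R)$, this
contribution is $p+O(s^2M^3/R^2)$. It remains to note that
$\|H(a^2-w^2)\|\le CM\|w-a\|$, again by Bernstein's inequality.
\eproof

\section*{Appendix B. Proof of Proposition~\ref{limit}.}

Choose $t_j$ so that $|v_n|\le\Omega L/\eps_j$ and
$|x-\dx_j|\le(1+1/j)\eps_j$ for $t\ge t_j$. All functions are considered
in the time $\xi$. Put $E_j=\im((\dx_j-x)e^{-i\theta_j})/\eps_j$. For
$y=(y_2,\dots,y_n)$ define
\[
g(y)=\frac L{l_1}\,|\sin y_2|\prod_{k=3}^n|\cos y_k| .
\]
By \eqref{kin}, $L|\dot\psi_1|=g(y)|v_n|$. Therefore
\begin{equation}\label{crude}
|\theta_j'|\le\Omega g(y),\qquad
|E_j'-\im(Z_j'e^{-i\theta_j})|\le(1+1/j)\,\Omega g(y).
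\end{equation}
By \eqref{pyth}, \eqref{crude} and the bound on $u_2$, the functions
$Z_j$, $\theta_j$, $E_j$ and $y$ are Lipschitz uniformly in $j$. Pass to a
subsequence along which they converge locally uniformly, the angles modulo
$2\pi$, to $Z$, $\theta$, $E$ and $y^\infty$. Then $|E|\le1$. The
derivatives converge weakly, so \eqref{crude} yields \eqref{limsys} almost
everywhere on the set where $g(y^\infty)\le1$.

Let $g(y^\infty(\xi_0))>1$. We show that $\theta$ and
$E-\im(Ze^{-i\theta})$ are constant near $\xi_0$, which completes the
proof.

Where $g>0$, equations \eqref{kin} give $v_1=f_0(y)\dot\psi_1$ and
$\dot y_k=F_k(y)\dot\psi_1$ for $2\le k<n$. Here $f_0=l_1\cot y_2$ and
\[
F_k=\frac{l_1}{\sin y_2}
\Bigl(\frac{\tan y_{k+1}}{l_k}-\frac{\sin y_k}{l_{k-1}}\Bigr)
\prod_{\nu=3}^k\sec y_\nu .
\]
For $0\le m\le n-3$ put
$f_{m+1}=\sum_{k=2}^{m+2}F_k\,\partial f_m/\partial y_k$. By induction,
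$f_m$ depends only on $y_2,\dots,y_{m+2}$, and
$\partial f_m/\partial y_{m+2}\ne0$. Along motions
$\dot f_m=f_{m+1}\dot\psi_1$. If $f_0,\dots,f_{n-2}$ all vanish at a
point, then successively $F_2=\dots=F_{n-1}=0$ there. At such a point
$v_1=0$ and $\dot\psi_1=\dots=\dot\psi_{n-1}$, so \eqref{pyth} gives
$g=1$. Consequently there is a least $m$ with
$f_m(y^\infty(\xi_0))\ne0$. Put $N=m+2$.

For large $j$ and $\xi$ near $\xi_0$, define real functions
$p_0,\dots,p_N$ along the $j$th motion by
\[
p_1-ip_0=(x-\dx_j(t_j))e^{-i\theta_j},\qquad p_{\nu+2}=f_\nu(y)-p_\nu .
\]
Then $p_\nu'=p_{\nu+1}\theta_j'$ for $\nu<N$, and $p_0,p_1=O(\eps_j)$. The
function $p_N$ is Lipschitz uniformly in $j$, and $p_N(\xi_0)$ tends to
$f_m(y^\infty(\xi_0))\ne0$.

Let $I$ be a small compact interval that is a neighborhood of $\xi_0$ in
$[0,\infty)$. Let $b_j$ be the length of $\theta_j(I)$, and let $\kappa$
bound the variation of $p_N$ on $I$ for all large $j$. Consider the
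polynomial
\[
P(\vartheta)=\sum_{\nu=0}^Np_\nu(\xi_0)
\frac{(\vartheta-\theta_j(\xi_0))^\nu}{\nu!}.
\]
Repeated integration by parts gives, for $\nu=0,1$ and $\xi\in I$,
\begin{equation}\label{taylor}
\bigl|p_\nu(\xi)-P^{(\nu)}(\theta_j(\xi))\bigr|
=\Bigl|\int_{\xi_0}^\xi
\frac{(\theta_j(\xi)-\theta_j(\zeta))^{N-\nu}}{(N-\nu)!}\,dp_N(\zeta)
\Bigr|\le\kappa b_j^{N-\nu}.
\end{equation}
So $|P^{(1)}|\le O(\eps_j)+\kappa b_j^{N-1}$ on $\theta_j(I)$. On the
other hand, $P^{(1)}$ has degree $N-1\ge1$, and its leading coefficient is
bounded away from zero. Its maximum modulus on an interval of length $b_j$
is therefore at least $cb_j^{N-1}$, where $c>0$ depends neither on $j$ nor
on $I$. Take $I$ so short that we may choose $\kappa\le c/2$. Then
$b_j^{N-1}=O(\eps_j)$. Hence $b_j\to0$, and $\theta$ is constant on $I$.
Moreover $P^{(1)}=O(\eps_j)$ on $\theta_j(I)$, and \eqref{taylor} with
$\nu=0$ shows that the oscillation of $p_0$ on $I$ is $O(b_j\eps_j)$. Since
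\[
E_j-\im(Z_je^{-i\theta_j})=p_0/\eps_j ,
\]
the limit $E-\im(Ze^{-i\theta})$ is constant on $I$.
\eproof

\end{document}
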